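\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{innersummary}{Theorem}
\newenvironment{summary}[1]
 {\renewcommand\theinnersummary{#1}\innersummary}{\endinnersummary}

\newcommand{\fl}[1]{\lfloor q_{#1}\rfloor}
\newcommand{\ce}[1]{\lceil q_{#1}\rceil}

\title{A Short Proof of the Structure and Probability Theorems\\ for Quota Violations in Three States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisor method of apportionment can give a state fewer seats than the floor of its proportional share, or more than the ceiling. For three states, at least three seats, and no ties, Wunder and Cutrone classified these quota violations in the Adams, Dean, Huntington-Hill, and Jefferson methods, gave tests that detect them, and expressed their probability as a sum of integrals over triangles.

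This paper gives a short, self-contained proof of those theorems under the same assumptions. The apportionment algorithm is used only to obtain the classical min-max inequality. The structure of a violation then follows because the three seat excesses add to zero, with no case analysis of fractional parts. Read as statements about one specified state, the tests and integral formulas hold for every strictly increasing divisor function with $s\le d(s)\le s+1$. For uniformly distributed quotas, the Adams and Jefferson probabilities reduce to single sums.
\end{abstract}

\section{Introduction}

Seats in a legislature are whole numbers, while proportional shares usually are not. The \emph{quota rule} asks that every share be rounded to a neighboring integer. Divisor methods, which include the method used for the United States House of Representatives, sometimes break this rule. By the impossibility theorem of \citet{BY}, this is the price of avoiding the population paradox.

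\citet{WC} determined how, when, and how often the rule is broken for three states, assuming at least three seats and no ties. In the Adams, Dean, and Huntington-Hill methods, a violation leaves the largest state one seat below its lower quota. In the Jefferson method, it puts the largest state one seat above its upper quota. This classification leads to exact tests and probability formulas. Their proof passes through six lemmas, with cases according to the sum of the fractional parts of the quotas and according to which quotas are integers. It also relies on the rounding description of divisor methods and on quota theorems of Balinski and Young.

This paper proves all seven theorems in their summary of results directly from the min-max inequality. The simplification comes from working with the \emph{seat excess}, seats minus quota, and taking floors only at the end. A one-line estimate on excesses gives the shape of both kinds of violation, and also rules out upper violations in the Adams, Dean, and Huntington-Hill methods. One more chain of inequalities identifies the violating state, and one more proves each test. Integer quotas need no separate treatment, the algorithm is never restarted from a partial apportionment, and no outside result is used. The last step, from the tests to the integrals, is the same as theirs.

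The ingredients have a history. The min-max inequality is classical \citep{BY,Puk}, and seat excesses are standard in the study of bias \citep{Janson}. Lemma~\ref{excess} puts in a common form two facts from \citet{BY}: lower and upper violations never occur together, and the Webster method satisfies quota for three states. The monotonicity of $d(s)/(s+1)$ used below is implicit in \citet[Lemma 5.4]{WC}. A version of it is isolated in \citet[Section 3]{WC2}, where the lower test is also stated for the modified Webster and Jefferson methods. For related volume computations see \citet{DS}, and for violation probabilities as the number of seats grows see \citet[Section 7]{Janson}.

\section{Preliminary Notation and Definitions}

Three states with populations $p_1,p_2,p_3>0$ share $M$ seats. The \emph{standard quota} of state $i$ is $q_i=Mp_i/(p_1+p_2+p_3)$.

\begin{definition}[Divisor Method]\label{method}
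A divisor function is a strictly increasing function $d$ on the integers $s\ge0$ with $s\le d(s)\le s+1$. While state $i$ holds $s$ seats, its priority value is $p_i/d(s)$, where $p_i/0=\infty$. Beginning with an empty house, the divisor method awards the $M$ seats one at a time, each to a state of highest priority. The result is written $(a_1,a_2,a_3)$.
\end{definition}

We also set $d(-1)=0$. The classical divisor functions are these:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Method & Adams & Dean & Huntington-Hill & Webster & Jefferson\\ \hline
$d(s)$ & $s$ & $\frac{2s(s+1)}{2s+1}$ & $\sqrt{s(s+1)}$ & $s+\frac12$ & $s+1$\\ \hline
\end{tabular}
\end{center}

The \emph{seat excess} of state $i$ is $e_i=a_i-q_i$, so that
\[ e_1+e_2+e_3=0. \]
State $i$ has a \emph{lower quota violation} if $a_i<\fl i$, and an \emph{upper quota violation} if $a_i>\ce i$. Whether or not $q_i$ is an integer, these conditions are equivalent to $e_i\le-1$ and $e_i\ge1$, respectively.

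Random quotas are described by a point $(q_1,q_2)$ of $\Sigma=\{q_1,q_2>0,\ q_1+q_2<M\}$, with $q_3=M-q_1-q_2$. For integers $k,m\ge0$, write
\[ c=M-1-k-m,\qquad (q_1,q_2,q_3)=(k+x,\ m+y,\ c+1-x-y). \]
Sums over $k,m$ run over the pairs with $c\ge1$. For each such pair, the \emph{feasible regions} are the sets of $(x,y)\in(0,1)^2$ given by
\begin{align}
\triangle_l(k,m):&\quad q_3\,d(k)<q_1\,d(c-1), & q_3\,d(m)&<q_2\,d(c-1), & q_3&>c; \tag{L}\label{L}\\
\triangle_u(k,m):&\quad q_3\,d(k)>q_1\,d(c), & q_3\,d(m)&>q_2\,d(c), & q_3&<c. \tag{U}\label{U}
\end{align}
These are the regions of \citet[Theorems 5.8 and 6.6]{WC}, who write $R$ for $c+1$ and solve the inequalities for $y$. Finally, $t_+=\max\{t,0\}$.

\section{Results}

The theorems proved below are collected here. All concern three states, $M\ge3$ seats, no ties, and a divisor function as in Definition~\ref{method}.

\begin{summary}{\ref{noup}}
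If $d(s)\le s+\frac12$ for all $s\ge0$, no state has an upper quota violation. This applies to the Adams, Dean, and Huntington-Hill methods.
\end{summary}

\begin{summary}{\ref{lclass}}
Let $p_1,p_2<p_3$. Every Adams, Dean, or Huntington-Hill apportionment that violates quota equals $(\ce1,\ce2,\fl3-1)$.
\end{summary}

\begin{summary}{\ref{ltest}}
State 3 has a lower quota violation exactly when $q_3\,d(\fl i)<q_i\,d(\fl3-1)$ for $i=1,2$ and $\ce1+\ce2+\fl3=M+1$.
\end{summary}

\begin{summary}{\ref{lprob}}
If $(q_1,q_2)$ has density $f$ on $\Sigma$, state 3 has a lower quota violation with probability $\sum_{k,m}\iint_{\triangle_l(k,m)}f(k+x,m+y)\,dx\,dy$.
\end{summary}

\begin{summary}{\ref{uclass}}
Let $p_1,p_2<p_3$. Every Jefferson apportionment that violates quota equals $(\fl1,\fl2,\ce3+1)$.
\end{summary}

\begin{summary}{\ref{utest}}
State 3 has an upper quota violation exactly when $q_3\,d(\fl i)>q_i\,d(\ce3)$ for $i=1,2$ and $\fl1+\fl2+\ce3=M-1$.
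\end{summary}

\begin{summary}{\ref{uprob}}
If $(q_1,q_2)$ has density $f$ on $\Sigma$, state 3 has an upper quota violation with probability $\sum_{k,m}\iint_{\triangle_u(k,m)}f(k+x,m+y)\,dx\,dy$.
\end{summary}

In the setting of \citet{WC}, state 3 is the largest and the method is one of the four named above. Theorems~\ref{lclass} and~\ref{uclass} then show that no other state can violate quota. The tests and formulas therefore apply to the apportionment as a whole, which is the form stated there.

\section{Background Information}

\subsection{Assumptions}

As in \citet{WC}, we take $M\ge3$ and exclude ties: whenever the highest priority value is finite, only one state attains it. If $d(0)=0$, the first three seats go to three different states. Hence $d(a_j)>0$ for every $j$, in every method. Ties and integer quotas lie on finitely many lines in $\Sigma$, so they are ignored in all probability calculations.

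\subsection{Introductory Lemmas}

\begin{lemma}[Min-Max Inequality; \citealp{BY}]\label{minmax}
For distinct states $i$ and $j$,
\begin{equation}
\frac{d(a_i-1)}{q_i}<\frac{d(a_j)}{q_j}. \tag{$*$}\label{mm}
\end{equation}
\end{lemma}

\begin{proof}
The right side is positive, so we may assume $a_i\ge1$. When state $i$ won its last seat, state $j$ held some number $s\le a_j$ of seats. Thus $p_i/d(a_i-1)\ge p_j/d(s)\ge p_j/d(a_j)$. The last value is finite, so equality throughout would be a tie. Take reciprocals and rescale populations to quotas.
\end{proof}

From now on we use only \eqref{mm} and $a_1+a_2+a_3=M$.

\begin{lemma}\label{excess}
Suppose $d(s)\le s+\theta$ for all $s\ge0$. If $e_i\ge1$, then $e_j>-\theta$ for each $j\ne i$.
\end{lemma}

\begin{proof}
Since $q_i\le a_i-1\le d(a_i-1)$, the left side of \eqref{mm} is at least $1$. Hence $q_j<d(a_j)\le a_j+\theta$.
\end{proof}

\begin{lemma}\label{shape}
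If state $j$ has a lower quota violation, then $a_j=\fl j-1$ and $0<e_i<1$ for both $i\ne j$. If it has an upper quota violation, then $a_j=\ce j+1$ and $-1<e_i<0$ for both $i\ne j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{excess} with $\theta=1$, an excess $\ge1$ and an excess $\le-1$ cannot occur together. So if $e_j\le-1$, the other two excesses are each less than $1$, and their sum is $-e_j\ge1$. Both are therefore positive, and $-2<e_j\le-1$, which says $a_j=\fl j-1$. For $e_j\ge1$, reverse all signs.
\end{proof}

\section{Structure and Probability of Lower Quota Violations}

\subsection{Characterization in the Adams, Dean, and Huntington-Hill Methods}

We first show that these three methods can violate quota in only one direction.

\begin{theorem}\label{noup}
If $d(s)\le s+\frac12$ for all $s\ge0$, no state has an upper quota violation. This applies to the Adams, Dean, and Huntington-Hill methods.
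\end{theorem}

\begin{proof}
Otherwise Lemma~\ref{excess} gives $e_1+e_2+e_3>1-\frac12-\frac12=0$. The three named divisor functions are the minimum, harmonic mean, and geometric mean of $s$ and $s+1$, and none of these exceeds the arithmetic mean.
\end{proof}

\begin{theorem}[Lower Classification]\label{lclass}
Let $p_1,p_2<p_3$. Every Adams, Dean, or Huntington-Hill apportionment that violates quota equals $(\ce1,\ce2,\fl3-1)$.
\end{theorem}

\begin{proof}
In these methods $r(s)=d(s)/(s+1)$ equals $\frac{s}{s+1}$, $\frac{2s}{2s+1}$, or $\sqrt{\frac{s}{s+1}}$, so $r$ is increasing. Let state $j$ violate quota, and let $i\ne j$. Theorem~\ref{noup} gives $q_j\ge a_j+1$, and Lemma~\ref{shape} gives $q_i<a_i$. By \eqref{mm},
\[ r(a_i-1)\le\frac{d(a_i-1)}{q_i}<\frac{d(a_j)}{q_j}\le r(a_j). \]
Thus $a_i\le a_j$, and so $q_i<a_i\le a_j<q_j$. Hence $j=3$, and Lemma~\ref{shape} gives the apportionment.
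\end{proof}

\subsection{Lower Quota Violation Criteria Test}

\begin{theorem}[Lower Test]\label{ltest}
For any method of Definition~\ref{method}, state 3 has a lower quota violation exactly when
\begin{enumerate}
\item[(1)] $q_3\,d(\fl1)<q_1\,d(\fl3-1)$,
\item[(2)] $q_3\,d(\fl2)<q_2\,d(\fl3-1)$, and
\item[(3)] $\ce1+\ce2+\fl3=M+1$.
\end{enumerate}
When $q_1,q_2\notin\mathbb Z$, condition (3) reads $\fl1+\fl2+\fl3=M-1$.
\end{theorem}

\begin{proof}
Given the violation, Lemma~\ref{shape} yields $a_3=\fl3-1$ and $a_i=\ce i=\fl i+1$ for $i=1,2$. Then (1) and (2) are instances of \eqref{mm}, and (3) says that the seats total $M$.

Conversely, suppose (3) holds but $a_3\ge\fl3$. Then $a_1+a_2<\ce1+\ce2$, so $a_i\le\ce i-1\le\fl i$ for some $i\in\{1,2\}$. By \eqref{mm},
\[ \frac{d(\fl3-1)}{q_3}\le\frac{d(a_3-1)}{q_3}<\frac{d(a_i)}{q_i}\le\frac{d(\fl i)}{q_i}, \]
so (1) or (2) fails.
\end{proof}

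\subsection{Probability Formula for Lower Quota Violations}

\begin{theorem}[Lower Probability]\label{lprob}
Let $(q_1,q_2)$ have density $f$ on $\Sigma$. For any method of Definition~\ref{method}, state 3 has a lower quota violation with probability
\[ \sum_{k,m}\iint_{\triangle_l(k,m)}f(k+x,m+y)\,dx\,dy. \]
\end{theorem}

\begin{proof}
Partition $\Sigma$ according to $k=\fl1$ and $m=\fl2$. If $c=0$, then $q_3<1$ and state 3 has no lower violation. Otherwise, condition (3) of Theorem~\ref{ltest} says $\fl3=c$, that is, $q_3>c$. The three conditions together are then \eqref{L}. Integrate $f$ and sum.
\end{proof}

For uniform quotas, slicing each region gives its area without the vertex and determinant calculations of \citet{WC}.

\begin{corollary}\label{lunif}
Let $(q_1,q_2)$ be uniform on $\Sigma$, or on the part of $\Sigma$ where $q_1,q_2<q_3$. The Adams, Dean, and Huntington-Hill methods violate quota with probability
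\[ \frac3{M^2}\sum_{k,m:\ c\ge2}\frac{(Mw-cS)_+^2}{wS},\qquad\text{where } w=d(c-1),\quad S=d(k)+d(m)+w. \]
For the Adams method this is
\[ \frac{3}{M^2(M-2)}\sum_{M/2<c<M}\frac{(M-c)(2c-M)^2}{c-1}. \]
\end{corollary}

\begin{proof}
By symmetry the two distributions give the same probability. On $\Sigma$ the density is $2/M^2$, each state is equally likely to violate quota, and at most one does. The probability is therefore $6/M^2$ times the total area of the regions $\triangle_l(k,m)$.

If $c=1$, then $w=0$ and the region is empty. Let $c\ge2$. Since $w\le c$, the inequalities \eqref{L} force $q_1>d(k)\ge k$, $q_2>d(m)\ge m$, and $x+y<1$. So the restriction to the unit square is automatic. On the slice $q_3=z>c$, they say
\[ z\,d(k)/w<q_1<M-z-z\,d(m)/w. \]
The region is thus a triangle, possibly empty, of area
\[ \int_c^\infty(M-Sz/w)_+\,dz=\frac{(Mw-cS)_+^2}{2wS}. \]
In the Adams method $w=c-1$, $S=M-2$, and $Mw-cS=2c-M$. Each $c$ comes from $M-c$ pairs $(k,m)$.
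\end{proof}

\section{Structure and Probability of Upper Quota Violations}

\subsection{Characterization in the Jefferson Method}

\begin{theorem}[Upper Classification]\label{uclass}
Let $p_1,p_2<p_3$. Every Jefferson apportionment that violates quota equals $(\fl1,\fl2,\ce3+1)$.
\end{theorem}

\begin{proof}
With $d(s)=s+1$, subtracting $1$ from both sides of \eqref{mm} gives
\[ \frac{e_i}{q_i}<\frac{e_j+1}{q_j}\qquad(i\ne j). \]
If some $e_j\le-1$, this makes all three excesses negative, which is impossible. So the violating state $i$ has $e_i\ge1$. For $j\ne i$, Lemma~\ref{shape} gives $e_j<0$, and the same inequality yields $1/q_i<1/q_j$. Hence $i=3$, and Lemma~\ref{shape} gives the apportionment.
\end{proof}

\subsection{Upper Quota Violation Criteria Test}

\begin{theorem}[Upper Test]\label{utest}
For any method of Definition~\ref{method}, state 3 has an upper quota violation exactly when
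\begin{enumerate}
\item[(1)] $q_3\,d(\fl1)>q_1\,d(\ce3)$,
\item[(2)] $q_3\,d(\fl2)>q_2\,d(\ce3)$, and
\item[(3)] $\fl1+\fl2+\ce3=M-1$.
\end{enumerate}
When $q_3\notin\mathbb Z$, condition (3) reads $\fl1+\fl2+\fl3=M-2$.
\end{theorem}

\begin{proof}
Given the violation, Lemma~\ref{shape} yields $(a_1,a_2,a_3)=(\fl1,\fl2,\ce3+1)$. Again (1) and (2) are instances of \eqref{mm}, and (3) counts the seats.

Conversely, suppose (3) holds but $a_3\le\ce3$. Then $a_1+a_2>\fl1+\fl2$, so $a_i-1\ge\fl i$ for some $i\in\{1,2\}$. By \eqref{mm},
\[ \frac{d(\fl i)}{q_i}\le\frac{d(a_i-1)}{q_i}<\frac{d(a_3)}{q_3}\le\frac{d(\ce3)}{q_3}, \]
so (1) or (2) fails.
\end{proof}

\subsection{Probability Formula for Upper Quota Violations}

\begin{theorem}[Upper Probability]\label{uprob}
Let $(q_1,q_2)$ have density $f$ on $\Sigma$. For any method of Definition~\ref{method}, state 3 has an upper quota violation with probability
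\[ \sum_{k,m}\iint_{\triangle_u(k,m)}f(k+x,m+y)\,dx\,dy. \]
\end{theorem}

\begin{proof}
Where $\fl1=k$ and $\fl2=m$, condition (3) of Theorem~\ref{utest} says $\ce3=c$. This is impossible for $c=0$, and otherwise means $q_3<c$. The three conditions together are then \eqref{U}. Integrate $f$ and sum.
\end{proof}

\begin{corollary}\label{uunif}
Under either uniform distribution of Corollary~\ref{lunif}, the Jefferson method violates quota with probability
\[ \frac{3}{M^2(M+2)}\sum_{M/2<c<M}\frac{(M-c)(2c-M)^2}{c+1}. \]
\end{corollary}

\begin{proof}
As before, the probability is $6/M^2$ times the total area of the regions. The inequalities \eqref{U} force $q_1<k+1$, $q_2<m+1$, and $x+y>1$, so the restriction to the unit square is automatic. On the slice $q_3=z<c$, they say
\[ M-z-\frac{m+1}{c+1}\,z<q_1<\frac{k+1}{c+1}\,z. \]
Thus $\triangle_u(k,m)$ is a triangle, possibly empty, of area
\[ \int_{-\infty}^c\Bigl(\frac{M+2}{c+1}\,z-M\Bigr)_+dz=\frac{(2c-M)_+^2}{2(c+1)(M+2)}. \]
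Each $c$ comes from $M-c$ pairs $(k,m)$.
\end{proof}

\section{Discussion of Numerical Values}

For small $M$, Corollaries~\ref{lunif} and~\ref{uunif} can be evaluated by hand. The exact values below agree with the theoretical probabilities tabulated by \citet{WC}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Method & $M=3$ & $M=5$\\ \hline
Adams & $1/3$ & $4/25=0.16$\\
Dean & $1/3$ & $24/175\approx0.13714$\\
Huntington-Hill & $1/3$ & $3(34-19\sqrt3)/25\approx0.13092$\\
Jefferson & $1/45$ & $69/1750\approx0.03943$\\ \hline
\end{tabular}
\end{center}
Their tables also show both the Adams and the Jefferson probabilities near $8\%$ at $M=100$. The single sums explain this. Viewed as Riemann sums in $t=c/M$, both converge to
\[ 3\int_{1/2}^1\frac{(1-t)(2t-1)^2}{t}\,dt=3\ln2-2\approx0.0794. \]
The limiting probability for the Jefferson method was obtained earlier, by a different route, in \citet[Example 7.1]{Janson}.

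\section{Conclusion and Next Steps}

The three-state classification, tests, and probability formulas all follow from the min-max inequality and the fact that the excesses add to zero. The proof also locates the obstacle to handling more states. Lemmas~\ref{minmax} and~\ref{excess} compare only two states at a time, but Lemma~\ref{shape} uses that two numbers below $1$ with sum at least $1$ are both positive. Three such numbers need not all be positive. A treatment of four or more states along these lines would therefore have to keep track of which of the remaining states are rounded up.

\end{document}
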